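# The Error Rate of One-Step Look-Ahead Sampling for Selecting a Good Enough Subset

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines the error rate of AOA-gs, the look-ahead policy of Zhang, Chen, Jia and Peng for selecting $m$ of $k$ alternatives so as to include the best. Variances are known and priors are normal. For every $3\le m<k$, the smallest integrated probability of false selection attainable from $T$ replications allocated by AOA-gs is $T^{-1+o(1)}$. The exponent does not improve with $m$, whereas equal allocation has error at most $T^{-m/2+o(1)}$. With its original selection rule, AOA-gs also fails to have an exponentially decaying error on any fixed instance with distinct means. We then recover the order $T^{-m/2+o(1)}$ by overriding an expected $O(\log^2T)$ of its decisions.

## I. Introduction

A simulation study often ends with a shortlist of designs, to be examined further by other means. A list of $m$ out of $k$ alternatives is called good enough if it contains the best one. A longer list should be much easier to get right. If every mean is estimated to accuracy $T^{-1/2}$, a mistake requires $m+1$ means to be nearly tied, and this has prior probability of order $T^{-m/2}$. We ask whether a sequential policy designed for the problem keeps this benefit.

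The case $m=1$ is ranking and selection. Its fixed-budget procedures include optimal computing budget allocation (OCBA) [1] and the look-ahead procedure of [2]. They are usually justified by comparing their limiting sampling ratios with the optimal static ratios of [3]. Once performance is averaged over a prior, near ties dominate and the rates become polynomial [4], [5].

For $m>1$, indifference-zone guarantees go back to [6], and worst-case sample complexities are given in [7]. Zhang, Chen, Jia and Peng [8] treat the fixed-budget Bayesian problem. Their policy, AOA-gs, maximizes a value function approximation (VFA) one step ahead. They prove consistency and, under an additional condition, that $m-1$ alternatives are eventually no longer sampled. Their experiments report the integrated probability of correct selection (IPCS) and favor AOA-gs over equal allocation. To our knowledge, no rate of convergence for this policy has been established.

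The closest earlier results concern slow convergence when $m=1$. Sequential OCBA can have a polynomial error because it estimates the variances [9], and the Bayes-optimal policy can have polynomial simple regret on a fixed instance [10]. The mechanisms found here arise with known variances and need $m\ge2$. For problems with several correct answers, [11] shows the cost of oscillating between answers. AOA-gs suffers instead from staying with an answer that is hard to verify.

We show that the integrated error of AOA-gs is at least $T^{-1-o(1)}$ under every selection rule. For $m\ge3$, a simple rule attains this bound up to a subpolynomial factor. Reaching an IPCS of $1-\alpha$ therefore takes a budget of $\alpha^{-1+o(1)}$, against at most $\alpha^{-2/m+o(1)}$ for equal allocation. The cause is a long contest between two nearly tied alternatives, during which the rest of the subset receives no replications. The lower bound uses the classical idea of Brownian motion confined by square-root boundaries [12]. The main work is the upper bound, which shows that no other behavior of the policy is more harmful.

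Section II states the model and the policy. Section III derives the error rates, Section IV gives the repair, and Section V concludes.

## II. Problem Formulation

Let $2\le m<k$. Replications of alternative $a$ are independent $N(\mu_a,\sigma_a^2)$ variables with known $\sigma_a>0$. The indices $\langle1\rangle,\dots,\langle k\rangle$ rank the true means in decreasing order.

**Assumption 1.** The means have independent, proper, nondegenerate normal priors. Every alternative first receives $n_0\ge1$ replications, where $n_0$ does not depend on the budget $T$.

After $n$ replications of $a$, its posterior is $N(Y_a(n),v_a(n))$, where $v_a(n)=\sigma_a^2/(n+\nu_a)$ for a constant $\nu_a>0$. Put $\delta_a(n)=v_a(n)-v_a(n+1)$. For $n\ge1$,

$$v_a(n)\asymp n^{-1},\quad \delta_a(n)\asymp n^{-2},\quad \delta_a(n)\le \tfrac12v_a(n),\quad \delta_a(n)^{-1/2}=\frac n{\sigma_a}+O(1).\tag{1}$$

Fix $c_0\in(0,1]$ such that $\delta_a(n)\ge\delta_b(n')$ implies $n'\ge c_0n$.

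We write $P$ for probability with the means drawn from the prior, and $P_\mu$ for probability with the means fixed. Under $P$, the paths $Y_a(\cdot)$ are independent. Each has independent $N(0,\delta_a(n))$ increments and converges to $\mu_a$. The variables $\mu_a$ and $Y_a(n)$, $n\ge1$, have uniformly bounded densities.

After $t\ge kn_0$ replications, let $n_a$ be the number given to $a$, which we call its count. Let $Y_a,v_a,\delta_a$ be the current values. The posterior means are almost surely distinct. Let $S=S_t$ contain the $m$ alternatives with the largest posterior means, and let $B$ be its complement. Define

$$d_{ij}=\frac{Y_i-Y_j}{\sqrt{v_i+v_j}},\qquad V_i=\min_{j\in B}d_{ij},\qquad V=V(t)=\max_{i\in S}V_i .$$

The VFA of [8] is $V^2$. A superscript $[a]$ means that $v_a$ is replaced by $v_a-\delta_a$. AOA-gs samples

$$A_{t+1}\in\arg\max_a V^{[a]},\tag{2}$$

and we break ties by the smallest index.

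The selection rule of [8] reports $S_T$. The *record rule* reports $S_t$ at a time $t\le T$ that maximizes $V(t)$. Let $e_T$ be the minimum of $P(\langle1\rangle\notin\widehat S)$ over all rules that select a size-$m$ set $\widehat S$ from the first $T$ replications of AOA-gs. Thus $1-\mathrm{IPCS}_T\ge e_T$ under any rule.

Throughout, $T$ is large and $L=\log T$. Positive constants $c,C$ may depend on the model but not on $T$. We write $x\lesssim y$ if $x\le L^Cy$. A probability is *negligible* if it decays faster than every power of $T$.

Let $G$ be the event that, for all $a$ and $1\le n\le T^2$,

$$|Y_a(n)-\mu_a|\le L\sqrt{v_a(n)},\qquad |Y_a(n+1)-Y_a(n)|\le L\sqrt{\delta_a(n)} .$$

By normal tail bounds, $G^c$ is negligible under $P$ and under each $P_\mu$. On $G$, the inequality $d_{ij}>\sqrt2L$ implies $\mu_i>\mu_j$. Hence, on $G$ and for $t\le T$,

$$V(t)>\sqrt2L\quad\Longrightarrow\quad\langle1\rangle\in S_t.\tag{3}$$

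For comparison, let $\Delta=\mu_{\langle1\rangle}-\mu_{\langle m+1\rangle}$. Bounded prior densities give

$$P(\Delta\le x)\le Cx^m.\tag{4}$$

Under equal allocation, $\langle1\rangle\notin S_T$ implies $\Delta\le CL/\sqrt T$ on $G$. Its integrated error is therefore $O((L^2/T)^{m/2})$.

## III. Error Rates of the Dynamic Allocation Policy

We first describe a single decision. Suppose (2) samples $a$. Choose a *witness* $i\in S$ with $V^{[a]}=V_i^{[a]}$, and a *rival* $j\in B$ with $V_i=d_{ij}$.

**Proposition 1.** We have $a\in\{i,j\}$, and the step is of one of two kinds.

- *Regular step:* $\delta_a=\max(\delta_i,\delta_j)$. We call the other member of $\{i,j\}$ the partner of $a$.
- *Stall:* $a=i$, $\delta_i<\delta_j$, and a second rival $j'\in B\setminus\{j\}$ satisfies
$$0\le d_{ij'}-d_{ij}\le \frac{d_{ij}\,\delta_i}{v_i+v_j}.\tag{5}$$

In both cases, every $h\in S\setminus\{i\}$ satisfies

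$$0<Y_h-Y_j\le2d_{ij}\sqrt{v_h+v_i+v_j}.\tag{6}$$

*Proof.* Reducing the variance of an alternative that attains $V$ increases $V$ strictly. Hence

$$d_{ij}\le V<V^{[a]}\le d_{ij}^{[a]}\le\sqrt2\,d_{ij},$$

which forces $a\in\{i,j\}$.

If $a=j$ and $\delta_j<\delta_i$, then $d_{i\ell}^{[i]}>d_{i\ell}^{[j]}$ for all $\ell\in B$. This contradicts (2).

If $a=i$ and $\delta_i<\delta_j$, then $V_i^{[j]}\le V^{[i]}\le d_{ij}^{[i]}<d_{ij}^{[j]}$. So the minimum defining $V_i^{[j]}$ is attained at some $j'\ne j$, and $d_{ij}\le d_{ij'}\le d_{ij}^{[i]}$. Now (5) follows from $(1-x)^{-1/2}\le1+x$ on $[0,1/2]$.

For (6), write $V_h=d_{h\ell}$, so that $d_{h\ell}\le\sqrt2d_{ij}$. The case $\ell=j$ is immediate. If $\ell\ne j$, then $d_{h\ell}\le V_i^{[a]}\le(Y_i-Y_\ell)/\sqrt{v_\ell}$. Therefore

$$Y_h-Y_i\le d_{h\ell}\left(\sqrt{v_h+v_\ell}-\sqrt{v_\ell}\right)\le\sqrt2\,d_{ij}\sqrt{v_h}.$$

Adding $Y_i-Y_j=d_{ij}\sqrt{v_i+v_j}$ proves (6). ∎

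The lower bound comes from sample paths on which the witness and its rival never change.

**Theorem 1.** For all $2\le m<k$ and $\gamma>0$, there is $c>0$ such that $e_T\ge cT^{-1-\gamma}$ for all large $T$.

*Proof.* Consider an auxiliary procedure that, after the initial stage, samples only alternatives 1 and 2. It always chooses the one with the larger $\delta$, breaking ties as in (2). Its sampling order is deterministic. After $s$ of its steps, put

$$w_s=v_1+v_2,\qquad D_s=Y_1-Y_2,\qquad Z_s=D_s/\sqrt{w_s}.$$

By (1), $w_s\asymp1/(s+1)$, $w_{s+1}\ge w_s/2$, and $v_1/w_s\ge c_1^2$ for some $c_1\in(0,1)$.

We claim that there are $\varepsilon,\Lambda>0$ such that, for every $\eta>0$,

$$P\left(\varepsilon\le Z_s\le\Lambda\text{ and }|Y_2|\le\eta\text{ for all }s\le T\right)\ge c(\eta)\,T^{-1-\gamma}.\tag{7}$$

Let $\lambda$ be a large constant. Set $Q=[c_1/2,2]$, $\varepsilon=c_1/(8\lambda)$ and $\Lambda=2\lambda(2+\lambda)$. Divide time into blocks, where a block starting at $s$ ends at the first $s'$ with $w_{s'}\le w_s/\lambda^2$. Then $r=\sqrt{w_{s'}/w_s}$ lies in $[1/(2\lambda),1/\lambda]$.

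Within the block, $D/\sqrt{w_s}$ is a Brownian motion observed at deterministic times up to $u=1-r^2$. Suppose it starts at $z\in Q$. By the reflection principle, it stays above $\varepsilon$ and ends in $rQ$ with probability at least

$$\int_{rQ}\frac{e^{-(y-z)^2/(2u)}}{\sqrt{2\pi u}}\left(1-e^{-2(y-\varepsilon)(z-\varepsilon)/u}\right)dy\ \ge\ \frac{2c_2}{\lambda^2},$$

where $c_2\in(0,1)$ does not depend on $\lambda$. The probability that $D$ or $Y_2$ moves by more than $\lambda\sqrt{w_s}$ in the block is at most $4e^{-\lambda^2/2}$. So with probability at least $c_2/\lambda^2$, the process $Z$ stays in $[\varepsilon,\Lambda]$ and ends in $Q$, while $Y_2$ moves by at most $\lambda\sqrt{w_s}$.

Start the blocks at a fixed $s_0$ with $2\lambda\sqrt{w_{s_0}}\le\eta/2$. Successive successful blocks then move $Y_2$ by at most $\eta/2$ in total. With positive probability, $Z\in Q$ and $|Y_2|\le\eta/2$ up to $s_0$. Indeed, it suffices that finitely many $Y_1(n)$ be close to $\sqrt{v_1(n)}$ and finitely many $Y_2(n)$ be close to zero.

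At most $\log T/(2\log\lambda)+O(1)$ blocks are needed. The probability in (7) is thus at least $cT^{-1-\log(1/c_2)/(2\log\lambda)}$, and (7) follows for large $\lambda$.

Now impose two conditions on the initial stage:

$$Y_h(n_0)\in[2\eta,3\eta]\quad(3\le h\le m+1),\qquad Y_\ell(n_0)\le-\Lambda'\quad(\ell>m+1).$$

They have a fixed positive probability and are independent of the event in (7). Choose $\eta$ so small that $4\eta/\sqrt{v_h(n_0+1)}<\varepsilon$ for every $h$. Choose $\Lambda'>\eta$ so large that $d_{1\ell}>\sqrt2\Lambda$ for every $\ell>m+1$.

On these events, $S=\{1,3,\dots,m+1\}$ and $V^{[a]}=d_{12}^{[a]}$ for every $a$. By induction, AOA-gs coincides with the auxiliary procedure up to time $T$.

Finally, each of $1,\dots,m+1$ has posterior probability at least $c$ of being the best.

- For $3\le h\le m+1$, this holds because $Y_h$ is bounded, $v_h=v_h(n_0)$, and all posterior means are bounded above.
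- For alternative 2, positive correlation of $\mu_2-\mu_1$ and $\mu_2$ gives the event $\{\mu_2>\max(\mu_1,Y_2)\}$ probability at least $\Phi(-\Lambda)/2$. Independently, all of $\mu_3,\dots,\mu_k$ are below $-\eta$ with probability at least $c$.
- The same argument applies to alternative 1.

Every size-$m$ set omits one of these $m+1$ alternatives, which proves the theorem. ∎

For the upper bound we must control stalls, because they let a witness be sampled far more often than its rivals. We use the following discrete form of Tanaka's occupation estimate [13].

**Proposition 2.** Let $X_0,\dots,X_T$ be adapted to $(\mathcal F_t)$, with $X_{t+1}-X_t$ conditionally $N(b_t,s_t^2)$, where $s_t=0$ is allowed. Suppose $\sum|b_t|\le A$ and $\sum s_t^2\le A^2$. Then, for every $\varepsilon>0$,

$$E\Big[\sum_ts_t^2\,\mathbf 1\{|X_{t+1}|\le\varepsilon\}\ \Big|\ \mathcal F_0\Big]\le CL^2A\varepsilon .$$

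*Proof.* Work conditionally on $\mathcal F_0$ and fix $z$. When $s_t>0$, put $u_t=|X_t+b_t-z|/s_t$. The conditional density of $X_{t+1}$ at $z$ is $\phi(u_t)/s_t$, where $\phi$ is the standard normal density. With $\psi(u)=\int_0^\infty y\phi(u+y)\,dy$,

$$E[\,|X_{t+1}-z|\mid\mathcal F_t]-|X_t+b_t-z|=2s_t\psi(u_t).$$

Summing gives $2E\sum s_t\psi(u_t)\le E|X_T-X_0|+A\le3A$.

For $u\le L$, restricting the integral to $y\le1/L$ gives $\phi(u)\le2e^2L^2\psi(u)$. Terms with $u_t>L$ contribute at most $TA\phi(L)\le A$ to $\sum s_t\phi(u_t)$. Thus $E\sum s_t\phi(u_t)\le CL^2A$. Integrate over $|z|\le\varepsilon$. ∎

Let $\kappa=\max_a\sigma_a/\min_a\sigma_a$, and fix a power of two $K\ge16\kappa^2$. Let $\rho_n$ be the first time $t\ge kn_0$ at which the largest count reaches $n$. Consider a power of two $M\in[n_0,T/(2k)]$, so that $\rho_{2M}\le T$, and put $N=M/K$. The next two propositions are trivial when $N$ is bounded by a fixed power of $L$. We may therefore assume that $N$ exceeds any such power that we need.

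Call a step *late* if it is taken before $\rho_{2M}$, it has $V\le2L$, and the sampled alternative has count at least $c_0N/2$. At a late stall, let $n,n'$ be the powers of two with $n_j\in[n,2n)$ and $n_{j'}\in[n',2n')$. Then

$$(v_i+v_j)^{-1}\asymp n,\qquad(v_i+v_{j'})^{-1}\asymp n',\qquad|d_{ij'}-d_{ij}|\le\varepsilon_n:=CLn/N^2,\tag{8}$$

where the last inequality is (5). For a sufficiently large constant $K'$, call the stall *balanced* if $1/K'\le n/n'\le K'$, and *unbalanced* otherwise.

**Proposition 3.**

(a) There is an integer $R\lesssim1$ such that, outside a negligible event, there are at most $R$ unbalanced late stalls.

(b) Fix $i,j,j'$, and let $H$ count the balanced late stalls with this witness and these rivals. Conditionally on the complete paths of all alternatives other than $j,j'$, and uniformly in those paths,

$$E[H\mathbf 1_G]\lesssim1,\qquad P(H\ge1,\ G)\lesssim N^{-1/2}.$$

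*Proof.* There are $O(L^2)$ choices of $(i,j,j',n,n')$, so we fix one.

(a) Follow $X=d_{ij'}-d_{ij}$ from the first such stall. Stop at $\rho_{2M}$, or when a rival's count leaves its range, or when $|d_{ij}|$ or $|d_{ij'}|$ exceeds $L^2$. The last event does not occur on $G$, since the first stall gives $|\mu_i-\mu_j|\le CL/\sqrt n$ and $|\mu_i-\mu_{j'}|\le CL/\sqrt{n'}$.

The increments of $X$ are conditionally normal, with total variance $O(1)$. Their drift comes from the two normalizing factors. These are monotone and change by a bounded ratio, so the total absolute drift is $O(L^2)$.

Sampling $j$ gives $s_t^2\asymp1/n$, and sampling $j'$ gives $s_t^2\asymp1/n'$. Sampling $i$ gives $s_t^2\ge c\max(n,n')/N^2$, because for large $K'$ the two normalizing factors differ by a ratio of at least two. In all three cases, $s_t^2\ge cn/N^2$.

By Proposition 2, the expected number of steps of $i$, $j$ or $j'$ that end with $|X|\le\varepsilon_n$ is at most some $R_0\lesssim1$. The same bound holds conditionally from any later stopping time. Repeated use of Markov's inequality shows that this number reaches $r\lceil2R_0\rceil$ with probability at most $2^{-r}$. Take $r=\lceil L^2\rceil$.

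Each stall after the first can be charged to the preceding step of $i$, $j$ or $j'$, and that step ends with $|X|\le\varepsilon_n$. Distinct stalls are charged to distinct steps, which proves (a).

(b) Now $n'\asymp n$, and the conditioning fixes $\mu_i$. Fix also the count $r\asymp N$ of $i$ at the stall. Define $X$ as before, but with $(Y_i,v_i)$ replaced by the constants $(Y_i(r),v_i(r))$. It moves only when $j$ or $j'$ is sampled, and the conditioning does not change the laws of those increments.

We show that a stall at count $r$ occurs together with $G$ with probability $\lesssim n/N^2$. If $\min(n,n')\le2n_0$, there are boundedly many pairs of counts. At each of them $X$ has a bounded density, so the probability is $O(\varepsilon_n)$.

Otherwise, start $X$ at the first time when both $n_j\ge n/2$ and $n_{j'}\ge n'/2$. Stop it when $n_j\ge2n$, or $n_{j'}\ge2n'$, or one of its two terms exceeds $L^2$ in absolute value. At least one rival must be sampled between the start and the stall. On $G$, the stall occurs before $X$ is stopped, and it requires

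$$|Y_j(n/2)-\mu_i|+|Y_{j'}(n'/2)-\mu_i|\le CL/\sqrt n.\tag{9}$$

This event is known at the start and has probability $\lesssim1/n$. Each later move of $X$ has $s_t^2\asymp1/n$. By Proposition 2, the conditional probability that one of them ends with $|X|\le\varepsilon_n$ is $\lesssim n\varepsilon_n\lesssim n^2/N^2$. The product is $\lesssim n/N^2$, as claimed.

Summing over $r$ bounds the expected number of stalls by $\lesssim n/N\lesssim1$. Since (9) does not involve $r$, the probability of at least one stall is $\lesssim\min(n/N,1/n)\le N^{-1/2}$. ∎

Call the window $[\rho_M,\rho_{2M}]$ *quiet* if there are two alternatives $a,b$ such that, throughout it,

- $a$ and $b$ are exactly the alternatives with count above $N$;
- $Y_a-Y_b$ keeps its sign, and $|Y_a-Y_b|\le L^3/\sqrt M$.

Let $F_M$ be the event that $V(t)\le2L$ for all $t\le\rho_{2M}$ and that this window is not quiet. This event is known at time $\rho_{2M}$.

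**Proposition 4.** If $m\ge3$, then $P(F_M)\lesssim1/M$.

*Proof.* Call two alternatives *tied* if their true means differ by at most $L^2/\sqrt N$. A given pair is tied with probability $\lesssim N^{-1/2}$. We discard $G^c$ and the following events:

1. There are two distinct tied pairs.
2. There are more than $R$ unbalanced late stalls.
3. There are at least $N/4$ late stalls.
4. There are a tied pair and a balanced late stall whose two rivals both lie outside that pair.

Their union has probability $\lesssim1/N$. For the first event this follows from the bounded prior densities. For the second and third it follows from Proposition 3 and Markov's inequality. For the fourth, multiply the probability of the tie by the conditional bound in Proposition 3(b). We work on the remaining part of $F_M$.

*One pair takes the replications.* At a late regular step, both the sampled alternative and its partner have counts at least $c_0^2N/2$, and $d_{ij}\le2L$. So they are tied.

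Let $a$ be the first alternative to reach count $N$. One of its steps at counts in $[N/2,N)$ is regular. Its partner $b$ then has count at least $c_0N/2$, and $\{a,b\}$ is the unique tied pair. Every late step of any other alternative must be a stall. All other counts therefore remain at most $N$ up to $\rho_{2M}$.

Between $\rho_N$ and $\rho_{2M}$, every step of $a$ or $b$ is late. None is a balanced stall. Indeed, event 4 would occur if both rivals were outside the pair. If one rival were in the pair, both rivals would have counts at least $cN$ and be tied with the witness, which is event 1. Hence all but at most $R$ of these steps are regular, with the other member of the pair as partner.

*The two counts move together.* By (1), from $\rho_N$ to $\rho_{2M}$,

$$n_a\le\max\{N,\ \sigma_an_b/\sigma_b+C\}+R,$$

and the same holds with $a$ and $b$ exchanged. Once either count is at least $4\kappa N$, it follows that

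$$|n_b-\sigma_bn_a/\sigma_a|\le CR.\tag{10}$$

By the choice of $K$, both counts are at least $8\kappa N$ from time $\rho_M$ on. The tie and $G$ give $|Y_a-Y_b|\le L^3/\sqrt M$. So the window can fail to be quiet only through a change of sign.

*A change of sign needs two further coincidences.* Define

$$D(s)=Y_a(s)-Y_b(\lceil\sigma_bs/\sigma_a\rceil).$$

By (10) and $G$, a change of sign implies $|D(s)|\le CRL/N$ for some count $s\ge8\kappa N$ that $a$ reaches by $\rho_{2M}$. Let $s_1$ be the least integer $s\ge8\kappa N$ satisfying this inequality, and put $x=Y_a(s_1)$. For a fixed ordered pair $(a,b)$, the level $x$ is a function of their two paths alone.

One of the steps of $a$ at counts $s_1-R-1,\dots,s_1-1$ is regular. At that step, $|Y_a-x|+|Y_b-x|\lesssim1/N$, and so $d_{ij}\lesssim N^{-1/2}$. By (6), each of the $m-1\ge2$ members $h$ of $S$ outside the pair satisfies

$$|Y_h(n)-x|\lesssim(Nn)^{-1/2}\tag{11}$$

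at its current count $n\le N$.

Thus either (11) holds for some $n\le\sqrt N$, or, by $G$, $|\mu_h-x|\lesssim N^{-1/4}$. Given the paths of $a$ and $b$, this event has probability

$$\lesssim\sum_{n\le\sqrt N}(Nn)^{-1/2}+N^{-1/4}\lesssim N^{-1/4},$$

and these events are conditionally independent for different $h$.

Take a union over $a,b$ and two other alternatives. The remaining part of $F_M$ has probability $\lesssim N^{-1/2}N^{-1/4}N^{-1/4}=1/N$. ∎

**Theorem 2.** For all $3\le m<k$, AOA-gs with the record rule has integrated error at most $(\log T)^C/T$.

*Proof.* By (3), it suffices to bound the probability of $F=\{V(t)\le2L\text{ for all }t\le T\}$.

Consider the windows for all powers of two $M\in[n_0,T/(2k)]$, and let $M_*\asymp T$ be the largest such power. The first window is not quiet, since all $k$ counts exceed $M/K$. So on $F$ there is a last window that is not quiet, and $F_M$ occurs for its $M$. In view of Proposition 4, it is enough to prove

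$$P(\text{all later windows are quiet}\mid\text{history at }\rho_{2M})\lesssim M/T.\tag{12}$$

This is trivial if $M=M_*$, so let $M<M_*$.

Consecutive quiet windows share an endpoint and therefore have the same pair $a,b$. This pair is known at $\rho_{2M}$. We may assume that at that time $0<Y_a-Y_b\lesssim M^{-1/2}$ and $w_0:=v_a+v_b\asymp1/M$.

If the last window is quiet, then $v_a+v_b\le w_*:=C/T$ in it. We may assume $w_0\ge2w_*$, since otherwise (12) is again trivial.

The increments of $Y_a-Y_b$ are conditionally centered normal, with variances equal to the decrements of $w=v_a+v_b$. Insert independent Brownian bridges between observations, and continue independently after time $T$. This gives a Brownian motion $W$ on $[0,w_0]$ with $W(w_0-w)=Y_a-Y_b$.

A single step has variance at most $Cw^2$ and at most halves $w$. Outside a negligible event, $W$ oscillates by at most $CLw$ during each step, and by at most $L\sqrt{w_*}$ on $[w_0-w_*,w_0]$. If all later windows are quiet, the process

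$$\widetilde W(u)=W(u)+CL(w_0-u)$$

therefore stays positive up to $u_*=w_0-w_*$ and satisfies $\widetilde W(u_*)\lesssim T^{-1/2}$.

This is a Brownian motion with constant drift, started at some $x\lesssim M^{-1/2}$. Given its endpoint $y>0$, it stays positive with probability $1-e^{-2xy/u_*}\le2xy/u_*$. The endpoint has density at most $u_*^{-1/2}$, and $u_*\asymp1/M$. Integrating over $0<y\lesssim T^{-1/2}$ gives

$$\lesssim M^{-1/2}\,M^{3/2}\,T^{-1}=M/T.$$

This proves (12). Summing over the $O(L)$ values of $M$ gives $P(F)\lesssim1/T$. ∎

**Corollary 1.** For every $3\le m<k$,

$$\lim_{T\to\infty}\frac{\log e_T}{\log T}=-1 .$$

Under any selection rule, the integrated error of AOA-gs exceeds that of equal allocation by a factor of at least $T^{m/2-1-o(1)}$.

**Remark 1.** For $m=2$, the proof of Proposition 4 supplies only one factor $N^{-1/4}$. The same argument then gives $T^{-1-o(1)}\le e_T\le T^{-3/4+o(1)}$, and we do not close this gap. The lower bound covers the rule $S_T$ of [8], while the upper bound is proved for the record rule.

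The rule $S_T$ has a further weakness, which needs no near tie among the true means. The best alternative can sit unsampled at the bottom of the subset and be displaced very late.

**Theorem 3.** Let $2\le m<k$, and fix any distinct means. Under AOA-gs, there is $c>0$ such that, for all large $T$,

$$P_\mu\left(\langle1\rangle\notin S_t\text{ for some }t\ge T\right)\ge c/T.$$

Consequently, $\limsup_{t}t^2P_\mu(\langle1\rangle\notin S_t)>0$, and the time of the last false selection has infinite mean.

*Proof.* Label the alternatives so that $\mu_1>\dots>\mu_k$, and put $j=m+1$. For a small fixed $\eta>0$, consider these independent events:

1. $|Y_a(n)-\mu_a|\le\eta$ for all $n\ge n_0$ and all $a\in\{2,m+2,\dots,k\}$.
2. $Y_h(n_0)-\mu_j\in[2\eta,3\eta]$ for $3\le h\le m$.
3. $Y_1(n_0)-\mu_j\in(0,T^{-1/2})$.
4. $|Y_j(n)-\mu_j|\le\eta$ for $n_0\le n\le2T$, $Y_j(n)\le\mu_j$ for $n_0\le n\le T$, and $Y_j(2T)>\mu_j+T^{-1/2}$.

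The first two have fixed positive probabilities, by the strong law and the full support of the normal distribution. The third has probability at least $cT^{-1/2}$.

For the fourth, write $(n+\nu_j)(Y_j(n)-\mu_j)=W(n)$. Under $P_\mu$, $W$ is a driftless Brownian motion with variance rate $\sigma_j^2$. For a large fixed $n_1$, there is a positive probability that the constraints hold up to $n_1$ and that $W(n_1)\in[-2,-1]$. Condition on this.

By the reflection principle, $W$ then stays negative until $T$ and has $W(2T)>3\sqrt T$ with probability at least $c_3T^{-1/2}$. The constant $c_3$ does not depend on $n_1$. The probability that $W$ stays negative until $T$ but has $W(n)<-\eta n$ for some $n_1<n\le T/2$ is at most

$$CT^{-1/2}\sum_{n>n_1}E\big[\,|W(n)|\,\mathbf 1\{|W(n)|>\eta n\}\big].$$

This is below $c_3T^{-1/2}/2$ when $n_1$ is large. Violations of $|W(n)|\le\eta n$ after $T/2$ have exponentially small probability. So the fourth event has probability at least $cT^{-1/2}$, and the intersection of all four has probability at least $c/T$.

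Work on this intersection. While $S=\{1,\dots,m\}$, the value $V_2$ is bounded below by a constant independent of $\eta$. Every other $h\in S$ has $V_h^{[a]}\le C\eta$ for all $a$, as long as it has not been sampled again. For small $\eta$, the witness is therefore always 2. By Proposition 1, only 2 and members of $B$ are sampled. The first change of $S$ can only be that $j$ displaces 1, and this cannot happen before time $T$.

It remains to show that the change occurs almost surely. If it does not, $j$ receives fewer than $2T$ replications. Alternative 2 is then sampled infinitely often, because a step of $\ell\in B$ requires $\delta_\ell\ge\delta_2$. Hence $d_{2\ell}\to\infty$ for each $\ell\in B$ that is sampled infinitely often. For the other members of $B$, which include $j$, $d_{2\ell}$ tends to the finite limit $(\mu_2-Y_\ell)/\sqrt{v_\ell}$.

Eventually every step of 2 is thus a stall, and (5) forces two of these finite limits to coincide. There are only countably many possible final counts, and the paths are independent with continuous marginals. So this has probability zero. ∎

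## IV. A Guarded Allocation Policy

The contest behind Theorem 1 can be detected while it is in progress, because $V$ stays small although the budget grows. Fix an integer $q\ge1$. The *guarded policy* follows (2), with one exception: when $q$ divides $t$ and $V(t)\le2\log t$, it samples an alternative with the smallest count. We call such a step an override. Selection is by the record rule.

This is forced exploration, as in [14], switched on only while the evidence is weak, as in the two-phase policies of [15].

**Theorem 4.** For $2\le m<k$, the guarded policy has integrated error $O((\log^2T/T)^{m/2})$. Its error on every fixed instance with distinct means is negligible. If $m\ge3$, the expected number of overrides up to time $T$ is $O(\log^2T)$.

*Proof.* Work on $G$, and consider an override at which the smallest count is $n$. Every posterior mean is within $CL/\sqrt n$ of the corresponding true mean. Taking $i$ to have the largest posterior mean gives

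$$2L\ge V\ge V_i\ge c\sqrt n\,\Delta-CL.$$

Hence $n\le CL^2/\Delta^2$. An alternative is sampled at most once at each count, so there are at most $CL^2/\Delta^2$ overrides. By (4), $E\Delta^{-2}<\infty$ when $m\ge3$, and $G^c$ contributes $o(1)$ to the expected number. This proves the last claim.

If the record rule errs on $G$, then (3) gives $V(t)\le\sqrt2L\le2\log t$ for all $T/2\le t\le T$. There are then at least $T/(2q)-1$ overrides, which forces $\Delta\le CL/\sqrt T$. Under the prior, this has probability $O((L^2/T)^{m/2})$ by (4). For fixed distinct means, it is impossible once $T$ is large. ∎

**Remark 2.** All results hold for fixed $k$ and $m$ as $T\to\infty$. The constants in the lower bounds may be very small, so there is no conflict with the moderate-budget experiments of [8]. We report no new simulations.

## V. Conclusion

For subsets of size at least three, the best integrated error attainable from the replications of AOA-gs is $T^{-1+o(1)}$. Enlarging the subset does not change this exponent, and equal allocation is eventually better by a polynomial factor. Leaving $m-1$ alternatives unsampled also prevents an exponential rate on fixed instances when the subset is chosen by posterior means. A guard based on the existing VFA, together with the record rule, recovers the order $T^{-m/2+o(1)}$ and makes the fixed-instance error decay faster than any power of $T$.

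The exact exponent for $m=2$ remains open. So does the budget at which equal allocation overtakes AOA-gs when $k$ is large.
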